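# Memory-Optimal Direct Convolutions Beyond Square Kernels, Valid Padding and Two Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

A convolution layer often fits on a microcontroller only if its outputs overwrite inputs that are no longer needed. The memory required then depends on the order in which outputs are computed. Gural and Murmann's herringbone order is optimal for 2D layers with odd square kernels, valid padding and unit stride. Later work has evaluated particular orders for other layers without proving them optimal. In the same model, we determine the exact optimum for 2D layers of any kernel size, stride, dilation, grouping and channel depth, under a bound on the padding that is automatic at unit stride. In any dimension, we prove that a raster scan is exactly optimal for unit-stride, same-padded layers of equal input and output depth whose sides are at least 16 times the kernel radius. We also extend herringbone optimality to valid-padded layers of any dimension that have the same kernel-to-stride ratio on every axis.

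## 1. Introduction

Activation storage often decides whether a convolutional network can run on a small device. Convolution is local, so an input pixel can be discarded once the few outputs that read it have been written. Gural & Murmann (2019) asked which order of the outputs makes the best use of this freedom. Their main theorem says that, when channel depth increases, alternating between rows and columns is optimal. It assumes two dimensions, an odd square kernel, valid padding and unit stride.

Many common layers violate these assumptions. Busoye et al. (2026) computed the memory used by herringbone and row-major traversals of general 2D layers. They note that their generalized herringbone is not shown to be optimal, since the original isoperimetric argument does not extend. It is in fact not always optimal (Section 5).

This paper proves lower bounds over all orders and gives strategies that meet them exactly. The main contributions are:

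1. A linear-time computation of an optimal order for every undilated 2D layer whose padding is at most the overlap of consecutive windows. For valid padding, and for same padding at unit stride, we give explicit formulas (Claims 1–4).
2. Optimality of a raster scan in every dimension for unit-stride, same-padded layers of equal depths, when each side is at least 16 times the kernel radius (Claim 5). For a $3\times\dots\times3$ kernel on an $n\times\dots\times n$ map in dimension $d$, with $n\ge16$, exactly $n^{d-1}+\dots+n+2$ spare pixels are needed.
3. Optimality of a higher-dimensional herringbone for valid padding and equal kernel-to-stride ratios. We also obtain the exact optimum for unit-stride, same-padded layers with cubic kernels and unequal depths, above an explicit map size (Claim 6).
4. An exact reduction of dilated and grouped layers to their undilated parts, when those parts obey the padding bound (Claim 7).

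## 2. Related Work

The closest works are Gural & Murmann (2019) and Busoye et al. (2026). The former also suggest a greedy rule for rectangular kernels and strides, without a lower bound. The latter correct the original closed form for the herringbone peak and find the smallest safe gap for a row-major layout. Jokic et al. (2020) and Blacker et al. (2020) likewise overlap buffers under a fixed traversal. Ordering problems on general dependency graphs are studied by Rafiey et al. (2015) and Jin et al. (2023).

Our proofs use standard tools from discrete isoperimetry, in particular compression (Bollobás & Leader, 1991a). Lemma 3.3 is not new. It is a form of the colored Kruskal–Katona theorem (Frankl et al., 1988; Mermin & Murai, 2010; see also Veomett & Radcliffe, 2012), and we include a short proof. The square that appears in Claim 3, even for a rectangular kernel, parallels the square critical droplet of the anisotropic Ising model (Kotecký & Olivieri, 1993).

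For odd kernels, Claim 5 determines the pathwidth of a strong product of powers of paths. Wang (2025) solves the isoperimetric problem for two equal paths, which covers a $3\times3$ kernel on a square map. The isoperimetric inequality in the cube (Bollobás & Leader, 1991b) yields the leading term in any dimension. Kaul (2026) bounds the pathwidth of a strong product in terms of the pathwidths of its factors, which here do not grow with the map. We know of no earlier proof of the exact value in higher dimensions. One step of our proof is an elementary stability argument in the spirit of Friedgut et al. (2002).

## 3. Memory-Optimal Convolutions

Layers are undilated and ungrouped until Section 3.7.

### 3.1. Notation

A layer has $d$ spatial axes and channel depths $f_{in}$ and $f_{out}$. Its output pixels form the grid $X=\prod_i\{0,\dots,n_i-1\}$, and $V=|X|$. Axis $i$ has $h_i$ input positions, kernel size $k_i$ and stride $s_i$. Output position $x$ reads the input positions in the *window* $[s_ix-p_i,\ s_ix-p_i+k_i)$. An output pixel reads the product of its windows, and $B(U)$ is the set of input pixels read by $U\subseteq X$.

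Every output is assumed to read some input, and inputs that are never read are discarded beforehand. We may therefore take $s_i\le k_i$. The first and last windows overhang the input by $p_i\ge0$ and $q_i\ge0$. After reflecting the axis, $q_i\le p_i$. Throughout, we assume

$$p_i\le k_i-s_i.\tag{1}$$

This is automatic at unit stride. It also holds for common strided layers such as $(k,s,p)=(3,2,1)$, $(7,2,3)$ and $(11,4,2)$.

*Valid* padding means $p_i=q_i=0$. *Same* padding means $s_i=1$ and $p_i+q_i=k_i-1$, and we then call $q_i$ the *radius*. A *down-set* is a subset of $X$ closed under decreasing any coordinate. A *slice* is obtained by fixing one coordinate.

### 3.2. Assumptions for Memory Optimality

We use the model of Gural & Murmann (2019). All inputs start in memory and all outputs end there. An input pixel is released once every output reading it has been written. Data may be moved. Only activations are counted, and padding zeros are not stored.

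Let $U_t$ be the last $t$ pixels of an order. While the earliest of them is being written, the memory in use is $f_{in}|B(U_t)|+f_{out}(V-t+1)$. Define the *excess* $E(U)=f_{in}|B(U)|-f_{out}|U|$. The optimal peak memory is

$$M=f_{out}(V+1)+H,\qquad H=\min_{U_1\subset\dots\subset U_V}\ \max_{1\le t\le V}E(U_t).\tag{2}$$

Note that the *chain* $U_1\subset\dots\subset U_V$ runs backwards in time.

Equivalently, $M$ is the least peak over all sequences of output allocations and input releases in which each output is allocated before any of its inputs is released. Accumulating partial sums in the output cells therefore does not help. Reversing such a sequence exchanges inputs and outputs, so a layer and its transposed convolution have the same $M$. For same padding, the transpose is a mirror image with the depths exchanged. Hence $M$ is then symmetric in $f_{in}$ and $f_{out}$.

Put $o_i=k_i-s_i-p_i\ge0$ and $g_i(0)=0$. The first $t\ge1$ windows cover $g_i(t)=\min(h_i,s_it+o_i)$ input positions. Define

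$$w_i(z)=g_i(z+1)-g_i(z),\qquad c(x)=f_{in}\prod_i w_i(x_i)-f_{out}.$$

Each $w_i$ is nonincreasing, so the weight $c$ is nonincreasing in every coordinate. Also, $w_i(z)\le s_i$ for $z\ge1$, and $w_i(z)\ge s_i$ whenever $w_i(z+1)>0$.

**Lemma 3.1.** *For every chain $(U_t)$ there is a chain of down-sets $(D_t)$ with $E(D_t)\le E(U_t)$ for all $t$. Every down-set satisfies $E(D)=\sum_{x\in D}c(x)$.*

The proof is in Appendix A. From now on, chains consist of down-sets.

### 3.3. Case: Two Dimensions, Decreasing Channel Depth

With strides, the relevant change in depth is $\Delta=f_{out}-s_1s_2f_{in}$. Suppose that $d=2$ and $\Delta<0$.

In this subsection we reflect both coordinates, so that the *processed* pixels form a growing down-set $P$. Give each pixel the *debt* $-c$, and let $T(P)$ be the total debt of $P$. For $P\ne X$, the next step uses memory $f_{in}h_1h_2+f_{out}+T(P)$.

Let $\kappa_i$ be the number of zeros of $w_i$. A pixel with $x_1<\kappa_1$ or $x_2<\kappa_2$ is *idle*: it releases nothing and has debt $f_{out}$. A pixel with $x_1>\kappa_1$ and $x_2>\kappa_2$ has debt at most $\Delta<0$.

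A *growing strategy* first processes the corner rectangle of size $(\kappa_1+1)\times(\kappa_2+1)$ in raster order. It then repeatedly enlarges the rectangle by one row or one column, traversed in increasing order.

**Claim 1.** *If $d=2$, $\Delta<0$ and (1) holds, some growing strategy is memory-optimal. It and $M$ can be found in $O(V)$ arithmetic operations.*

*Proof.* Given an order, track the smallest corner rectangle $R$ containing the processed pixels that are not idle. It first appears with pixel $(\kappa_1,\kappa_2)$ and then gains one row or column at a time. This defines a growing strategy.

Suppose $R$ has size $a\times b$ and gains a row, necessarily through the pixel $x=(a,\kappa_2)$. Just before this, $P$ contains the first $\kappa_2$ pixels of the new row. It also contains every pixel of $R$ with $x_1\le\kappa_1$ or $x_2\le\kappa_2$. So the pixels of $R\setminus P$ have negative debt, while those of $P\setminus R$ are idle. It follows that, both just before and just after $x$, the given order has at least the debt of the growing strategy.

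Along the new row, the debt of the growing strategy rises before $x$ and falls after $x$. Its maximum is thus at one of these two moments. If $x$ completes $X$, it does so in both orders, and the second moment counts in neither. Columns and the initial rectangle are handled in the same way.

The peak along each new row or column is computed in $O(1)$ operations from $g_1$ and $g_2$. Dynamic programming over the sizes $(a,b)$ minimizes the largest such peak. □

For valid padding every debt is negative, so $M=f_{in}h_1h_2+f_{out}$.

### 3.4. Case: Two Dimensions, Same or Increasing Channel Depth

Suppose that $d=2$ and $\Delta\ge0$, and return to the original coordinates.

#### 3.4.1. Peeling Strategy

A *peeling strategy* repeatedly processes the last row or column of the unprocessed rectangle, starting from its far end. Its chain corresponds to a lattice path from $(1,1)$ to $(n_1,n_2)$.

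The $a\times b$ corner rectangle has excess $E(a,b)=f_{in}g_1(a)g_2(b)-f_{out}ab$. Give the row step $(a,b)\to(a+1,b)$ the *price* $E(a,b)+c(a,0)$. Give the column step $(a,b)\to(a,b+1)$ the price $E(a,b)+c(0,b)$. The *height* of a path is the maximum of $E(1,1)$ and its prices.

**Claim 2.** *If $d=2$, $\Delta\ge0$ and (1) holds, then $H$ is the least height of a path. The corresponding peeling strategy is memory-optimal and can be found in $O(V)$ arithmetic operations.*

*Proof.* Pixels with both coordinates positive have $c\le0$. So the excess along a new row or column is largest after its first pixel, and a peeling strategy attains the height of its path.

Conversely, the bounding rectangles of any chain trace a path. A down-set with an $a\times b$ bounding rectangle contains that rectangle's first row and column, so its excess is at least $E(a,b)$. When the bounding rectangle grows, the added pixel is $(a,0)$ or $(0,b)$. The chain therefore reaches at least the price of every step. Dynamic programming finds the best path. □

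#### 3.4.2. Valid Padding

Put $\alpha=f_{in}s_1o_2$ and $\beta=f_{in}s_2o_1$, and name the axes so that $\beta\le\alpha$. For valid padding,

$$E(a,b)=f_{in}o_1o_2+\alpha a+\beta b-\Delta ab.$$

A row step *into* $(a,b)$ has price $E(a,b)+\Delta(b-1)$. A column step into it has price $E(a,b)+\Delta(a-1)$. Define

$$G(a,b)=E(a,b)+\Delta(\min(a,b)-1),\qquad \ell=\lfloor\beta/\Delta\rfloor+1,$$

with $\ell=\infty$ if $\Delta=0$.

Let $j=\min(\ell,n_1,n_2)$. The *corner herringbone* processes rows until $j$ remain, then columns until $j$ remain. It then alternates columns and rows on the last $j\times j$ square.

**Claim 3.** *For $d=2$, valid padding and $\Delta\ge0$, the corner herringbone is memory-optimal. With $R_a=E(a,n_2)+\Delta(n_2-1)$,*

$$H=\max\{G(j,j),\ G(j,n_2),\ R_{j+1},\ R_{n_1}\},\tag{3}$$

*where the last two terms are omitted if $j=n_1$.*

*Proof.* Compare the two routes from $(a,b)$ to $(a+1,b+1)$, and put $Z=E(a,b)+\alpha+\beta-\Delta$. Their largest prices are

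$$Z-\min(\beta,\Delta b)\quad\text{(row first)},\qquad Z-\min(\alpha,\Delta a)\quad\text{(column first)}.$$

Row first is at least as good on $Q=\{(a,b):a\le b,\ a<\ell\}$. Column first is at least as good outside $Q$.

A path is determined by the set of pairs $(a,b)$ for which its step $a\to a+1$ precedes its step $b\to b+1$. The sets that arise are those closed under decreasing $a$ and increasing $b$. The corner herringbone has the set $Q$. Any other such set can be turned into $Q$ one pair at a time, staying closed, by deleting pairs outside $Q$ and adding pairs in $Q$. Each change exchanges two adjacent steps without increasing the height. This proves optimality.

For $i<\ell$, the largest price between $(i,i)$ and $(i+1,i+1)$ is

$$G(i+1,i+1)=G(i,i)+\alpha+\beta-2\Delta i\ge G(i,i).$$

The alternating part thus has height $G(j,j)$. Prices are affine along each of the two straight runs, which gives (3). □

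#### 3.4.3. Same Padding

By the symmetry in Section 3.2, it suffices to treat $f_{out}\ge f_{in}$. Replace $q_i$ by $\min(q_i,n_i-1)$, which leaves $g_i$ unchanged, and put $m_i=n_i-q_i$. Define $G$ and $\ell$ as above, with $s_i=1$ and $o_i=q_i$.

**Claim 4.** *For $d=2$, same padding and $f_{out}\ge f_{in}$,*

$$H=\min_{1\le j\le\min(\ell,m_1,m_2)}\max\Big\{G(j,j),\ \min\big(G(j,m_2),G(m_1,j)\big)\Big\}.\tag{4}$$

*Proof.* In the region $a\le m_1$, $b\le m_2$, prices agree with those of Section 3.4.2.

For the upper bound, alternate up to $(j,j)$ and then add columns up to $(j,m_2)$. The height so far is $\max\{G(j,j),G(j,m_2)\}$. The remaining columns lower the excess by $f_{out}jq_2$. Each remaining row has nonpositive total weight, and its first pixel weighs at most $f_{out}q_2$. So the height does not increase. The same argument applies with the axes exchanged.

For the lower bound, stop a path at its first point $(a,b)$ with $a=m_1$ or $b=m_2$, and let $j=\min(\ell,a,b)$. By Claim 3 for an $a\times b$ grid, its height is at least $G(j,j)$ and $G(j,b)$. By its last step, the height is also at least $G(a,b)$. If $b=m_2$ we are done. Otherwise $a=m_1$, and one of the following holds:

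- $j=b$, so $G(m_1,j)=G(a,b)$.
- $j=a$, so $G(m_1,j)=G(j,j)$.
- $j=\ell$, so $G(j,m_2)\le G(j,j)$ because $\beta<\Delta\ell$.

In each case the height is at least the $j$th term of (4). □

### 3.5. Case: Any Dimension, Same Channel Depth

Consider same padding with $f_{in}=f_{out}=f$. Inputs and outputs lie on the same grid. For a down-set,

$$B(D)=\{y:(y-q)_+\in D\},$$

where the positive part is taken coordinatewise. Taking the minimum over permutations $\sigma$ of the axes, define

$$F=\min_\sigma\sum_{i=1}^d q_{\sigma(i)}\prod_{j>i}n_{\sigma(j)}.$$

The *raster strategy* uses the lexicographic chain for a minimizing $\sigma$, with axis $\sigma(1)$ outermost.

**Claim 5.** *In any dimension, for same padding, $f_{in}=f_{out}=f$ and $n_i\ge16q_i$ for all $i$, the raster strategy is memory-optimal and $M=f(V+F+1)$.*

*Proof.* The lexicographic ranks of $y$ and $(y-q)_+$ differ by at most $F$. So the raster chain has $|B(D_t)|\le t+F$.

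For the lower bound, note that if $q_i=0$, the excess is a sum of nonnegative contributions from the slices along axis $i$. We may then pass to one slice, which does not change $F$. The case in which all radii vanish is trivial. We may thus assume that all $q_i\ge1$, and Lemma 3.2 gives $H\ge fF$. □

Write $\mu$ for density in the grid under consideration, and put $\partial(D)=\mu(B(D))-\mu(D)$. Call $D$ *light* if $\mu(D)<1/3$, *heavy* if $\mu(B(D))>2/3$, and *balanced* if it is neither.

**Lemma 3.2.** *Let $q_i\ge1$ and $n_i\ge16q_i$ for all $i$. Suppose a sequence of down-sets grows by at most one pixel per step, from a light set to a heavy set. Then some member has $\partial(D)\ge F/V$.*

The proof shows that a sequence with small boundary must sweep along one fixed axis while it is balanced. Induction then applies to the middle slice.

*Proof.* For $d=1$, the sequence contains the interval of length $\lceil n_1/3\rceil$, which has $\partial=q_1/n_1$.

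Let $d\ge2$. Put $\eta_i=q_i/n_i$ and $\eta=\min_i\eta_i$, so that $1/n_i\le\eta_i\le1/16$. Placing an axis with $\eta_i=\eta$ outermost gives

$$F/V\le\eta\,(1+16^{-1}+16^{-2}+\cdots)=\tfrac{16}{15}\eta\le\tfrac1{15}.$$

Suppose for a contradiction that every member has $\partial(D)<F/V$.

Let $D_-$ be the first member that is not light, and $D_+$ the last that is not heavy. One step increases $\mu(B(D))$ by at most $\prod_i(1+q_i)/n_i\le1/64$. Since $1/15+1/64<1/12$,

$$\mu(B(D_-))<\tfrac5{12},\qquad \mu(D_+)>\tfrac7{12}.\tag{5}$$

So $D_-$ precedes $D_+$, and all members from $D_-$ to $D_+$ are balanced.

**Step 1: two boundary inequalities.** Regard any down-set $D$ as a union of cells in $[0,1)^d$. For $0\le u\le1$, let

$$D^u=\{y:((y_j-u\eta_j)_+)_j\in D\}.$$

Then $D^0=D$ and $D^1=B(D)$. Let $r_j(u)$ be the measure of the set of lines in direction $j$ that meet both $D^u$ and its complement. Increasing the $j$th shift lengthens the intersection with exactly these lines. The volume is piecewise multi-affine in the $d$ shifts, so the chain rule gives

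$$\partial(D)=\int_0^1\sum_j\eta_jr_j(u)\,du.\tag{6}$$

Let $\chi$ be the indicator of $D^u$, with mean $v$. Take its orthogonal decomposition $\chi=\sum_J\chi_J$ over subsets of the axes (Efron & Stein, 1981). It has three properties:

- $\sum_{J\ne\emptyset}\|\chi_J\|^2=v(1-v)$.
- $\sum_{J\ni j}\|\chi_J\|^2$ is the mean variance of $\chi$ along lines in direction $j$. This is at most $r_j/4$.
- $\|\chi_{\{j\}}\|^2$ is the variance of $\mathbb E[\chi\mid y_j]$. This function ranges over an interval of length $r_j$, so its variance is at most $r_j^2/4$.

Summing the second quantity over $j$ counts each $J$ exactly $|J|$ times. Adding the third counts every nonempty $J$ at least twice. With $\varphi(v)=4v(1-v)$, we obtain

$$\varphi(v)\le\sum_jr_j,\qquad 2\varphi(v)\le\sum_jr_j(1+r_j).\tag{7}$$

Let $\xi(D)=\mu(D)$ if $\mu(D)+\mu(B(D))<1$, and $\xi(D)=\mu(B(D))$ otherwise. This quantity is nondecreasing in $D$, and it minimizes $\varphi$ on $[\mu(D),\mu(B(D))]$. By (6) and (7),

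$$\partial(D)\ge\eta\,\varphi(\xi(D)).\tag{8}$$

The same proof gives (8) for slices.

**Step 2: slicing.** Fix an axis $i$, and write $n=n_i$ and $m=n-q_i$. Let a balanced member $D$ have slices $S_0\supseteq\dots\supseteq S_{n-1}$. Put

$$a=\mu(S_{m-1}),\qquad b=1-\mu(B(S_0)),\qquad \tau=a+b\le1.$$

Slice $z$ of $B(D)$ is $B(S_{(z-q_i)_+})$. The last $q_i$ slices of $D$ have density at most $a$. Hence

$$\partial(D)\ge\eta_i(1-\tau)+\frac1n\sum_{z<m}\partial(S_z).\tag{9}$$

The numbers $\xi_z=\xi(S_z)$, for $z<m$, are nonincreasing and lie in $[a,1-b]$. By the same description of the slices, their mean $\bar\xi$ lies in $[\mu(D),\mu(B(D))]\subseteq[1/3,2/3]$. Let $\bar\varphi$ be the mean of the $\varphi(\xi_z)$. Then (8) and (9) give

$$\frac{16}{15}>\frac{\eta_i}{\eta}(1-\tau)+\frac{15}{16}\bar\varphi.\tag{10}$$

For $x\in[a,1-b]$, expanding $(x-a)(1-b-x)\ge0$ gives

$$\varphi(x)\ge4\big(a(1-x)+bx-ab\big).\tag{11}$$

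Suppose now that $\tau\le1/3$, so that $ab\le\min(a,b)/3$. Let $\lambda\ge0$, and let $Z$ be a set of at least $3\lambda$ indices with $\sum_Z\xi_z\ge\lambda$ and $\sum_Z(1-\xi_z)\ge\lambda$. Summing (11) gives

$$\sum_{z\in Z}\varphi(\xi_z)\ge4\big(\lambda\tau+(|Z|-2\lambda)\min(a,b)-|Z|ab\big)\ge4\lambda\tau.\tag{12}$$

Taking all $m$ indices and $\lambda=m/3$ yields $\bar\varphi\ge4\tau/3$. So (10) becomes $\frac{16}{15}>\frac{\eta_i}{\eta}(1-\tau)+\frac54\tau$. We conclude that

$$\tau\le\tfrac13\quad\Longrightarrow\quad\tau<\tfrac4{15}\ \text{ and }\ \eta_i<\tfrac{16}{15}\eta.\tag{13}$$

**Step 3: choosing the axis.** Let

$$\bar D=\{x:(\min(x_j,n_j-q_j-1))_j\in D_-\}.$$

This down-set contains $D_-$ and has $B(\bar D)=B(D_-)$. So it is balanced, and $\partial(\bar D)<16\eta/15$. By (6), some $\bar D^u$ has $\sum_jr_j<16/15$. Its density satisfies $2\varphi(v)\ge16/9$, so (7) gives an axis $i$ with $r_i>2/3$. Fix this axis.

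Slice $D_-$ along it. Lines in direction $i$ through $S_{m-1}$ lie inside $\bar D^u$, and lines outside $B(S_0)$ miss $\bar D^u$. Therefore $r_i\le1-\tau$, and $\tau<1/3$ at $D_-$.

Along the sequence, $b$ never increases and $a$ increases by at most $1/16$ per step. Since $4/15+1/16<1/3$, repeated use of (13) shows that $\tau<4/15$ for every member from $D_-$ to $D_+$.

**Step 4: the middle slice goes from light to heavy.** Let $z^*=\lceil m/2\rceil-1$, so that $\xi_{z^*}$ is a median. Suppose $S_{z^*}$ is not light at $D_-$. Split the $\xi_z$ into an upper and a lower half, sharing the middle value equally if $m$ is odd.

The upper half lies in $[1/3,1-b]$ and has mean at most $2\bar\xi\le5/6$, by (5). Use (11) with $1/3$ in place of $a$. Its right side decreases in $x$, so $\varphi$ has mean at least $2/9+2b$ on this half.

The lower half lies in $[a,5/6]$. There $\varphi\ge\min(\varphi(a),5/9)\ge2a$, because $a<4/15$.

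Thus $\bar\varphi\ge1/9+\tau$. Now (10) gives $\frac{16}{15}>1+\frac5{48}-\frac\tau{16}\ge\frac{13}{12}$, which is false. So $S_{z^*}$ is light at $D_-$. Replacing $\xi_z$ by $1-\xi_z$ and exchanging $a$ and $b$ shows in the same way that $S_{z^*}$ is heavy at $D_+$.

**Step 5: induction.** Let $F'$ be the value of $F$ for the other $d-1$ axes. By induction, some member $D$ from $D_-$ to $D_+$ has $\partial(S_{z^*})\ge nF'/V$.

A median satisfies $\xi_{z^*}\le2\bar\xi$ and $1-\xi_{z^*}\le2(1-\bar\xi)$. So (12) applies to the other $m-1$ indices with $\lambda=(m-2)/3$. Using (8), $m-2\ge13n/16$ and (13), we get

$$\frac1n\sum_{z<m,\ z\ne z^*}\partial(S_z)\ge\frac{4(m-2)}{3n}\eta\tau\ge\frac{13}{12}\eta\tau\ge\eta_i\tau.$$

By (9), $V\partial(D)\ge q_iV/n+F'$. The right side is the value of an ordering with axis $i$ outermost, so it is at least $F$. This is a contradiction. □

For $p_i=q_i$, the set $B(U)$ is the closed neighborhood of $U$ in the strong product of the path powers $P_{n_i}^{q_i}$. Vertex separation number equals pathwidth (Kinnersley, 1992). This graph therefore has pathwidth exactly $F$ whenever all $n_i\ge16q_i$.

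### 3.6. Case: Any Dimension, Changing Channel Depth

The *cube order* sorts pixels by the key $\sum_{i=1}^d2^{dx_i+i}$. It enlarges a corner box one face at a time, cycling through the axes, and fills each face by the same rule. The *cube herringbone* processes $X$ in the reverse of this order.

Let $\zeta(x)$ count the zero coordinates of $x$. For same padding with a common radius $q$ and $f_{out}>f_{in}$, let $A_t$ be the sum of $f_{in}(1+q)^{\zeta(x)}-f_{out}$ over the first $t$ points of $\{0,1,\dots\}^d$ in cube order. Choose an integer $K$ with $f_{in}(K+q)^d<f_{out}K^d$. Let $t^*$ maximize $A_t$ over $1\le t\le K^d$. None of these quantities depends on the map size.

**Claim 6.** *The following hold in any dimension.*

*(a) For valid padding with $k_i/s_i$ equal on all axes, the cube herringbone is memory-optimal, for all map sizes and depths.*

*(b) For same padding with common radius $q$, $f_{out}>f_{in}$ and all $n_i\ge\max(K,t^*+q)$, we have $H=A_{t^*}$. The value of $M$ for $f_{out}<f_{in}$ follows by exchanging the depths.*

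*Proof.* In (a), $\prod_iw_i(x_i)=\rho^{\zeta(x)}\prod_is_i$ with $\rho=k_i/s_i\ge1$. By Lemma 3.3, the cube order minimizes the excess at every size.

In (b), a down-set of size $t^*$ has all coordinates below $t^*\le n_i-q$. On it, $c(x)=f_{in}(1+q)^{\zeta(x)}-f_{out}$. Lemma 3.3, applied in a large cube, gives $H\ge A_{t^*}$.

Conversely, fill $\{0,\dots,K-1\}^d$ in cube order. The excess after $t$ pixels is at most $A_t\le A_{t^*}$, and it ends negative. Lemma 3.4(a) below gives $H\le A_{t^*}$. □

**Lemma 3.3.** *For $\rho\ge1$, initial segments of the cube order on $X$ minimize $\sum_{x\in D}\rho^{\zeta(x)}$ among down-sets of each size.*

The proof is in Appendix B.

### 3.7. Dilation and Groups

Consider an axis with dilation $\delta$ and stride $s$, and let $\gamma=\gcd(s,\delta)$. Outputs in one residue class modulo $\delta/\gamma$ read inputs in one class modulo $\delta$, and different classes read disjoint inputs. Each class is an undilated axis of stride $s/\gamma$. It satisfies (1) if $s=1$, and more generally if the original padding on each side is at most $\delta\max(k-s/\gamma,0)$.

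For a grouped layer, we treat each group of channels as a separate pixel. A dilated, grouped layer is then a disjoint union of undilated, ungrouped *parts*. Let part $j$ have input size $I_j$, output size $O_j$ and optimal peak $M_j$. An order may interleave the parts, but this never helps.

**Claim 7.** *In any dimension, suppose every part satisfies (1). Then it is memory-optimal to run the parts one at a time, each optimally. The parts with $O_j\le I_j$ come first, by increasing $M_j-I_j$. The rest follow by decreasing $M_j-O_j$. In this order,*

$$M=\max_j\Big(\sum_{i<j}O_i+M_j+\sum_{i>j}I_i\Big).\tag{14}$$

*Proof.* Given any order, apply Lemma 3.1 within each part. This does not increase the memory at any moment. In each part, mark the step supplied by Lemma 3.4(b).

Between its own steps, part $i$ occupies $O_i+E(D)$, where $D$ is its unprocessed set. So it occupies at least $I_i$ before its marked step, at least $M_i$ during it, and at least $O_i$ afterwards. The peak is therefore at least the right side of (14), with the parts listed in the order of their marked steps. Running them one at a time attains that value.

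Put $a_j=M_j-I_j$ and $b_j=M_j-O_j$. Up to a constant, (14) is $\max_j(\sum_{i\le j}a_i-\sum_{i<j}b_i)$. By Johnson's rule (1954), this is minimized by listing the indices with $a_j\le b_j$ by increasing $a_j$, and then the others by decreasing $b_j$. □

**Lemma 3.4.** *Let $c$ be any coordinatewise nonincreasing weight on $X$. Let $E(D)=\sum_Dc$, and define $H$ by (2) over chains of down-sets. Every chain $\emptyset=D_0\subset D_1\subset\dots\subset D_V$ has the following properties.*

*(a) If $E(D_r)<0$, then $H\le\max_{1\le t\le r}E(D_t)$ and $E(X)\le E(D_r)$.*

*(b) Some $t\ge1$ has $E(D_t)\ge H$, with $E(D_u)\ge0$ for all $u<t$ and $E(D_u)\ge E(X)$ for all $u\ge t$.*

The proof is in Appendix C.

## 4. Implementation Details

Each strategy runs in an activation buffer of exactly $M$ words, using the shifting and in-place permutation techniques of Gural & Murmann (2019). Keep the live inputs packed at one end in raster order, and close the gaps after each release. Write the outputs from the other end as they are computed. By (2), the two regions never overlap.

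The strategy and the step number determine the live set, so addresses can be recomputed by counting. A final in-place permutation puts the outputs in raster order. Index variables and the description of the strategy are not counted as activations. We have not tried to minimize data movement.

## 5. Case Study

### 5.1. Worked Layers

Table 1 evaluates the formulas on four unit-stride layers. The comparison orders also release every input as early as possible.

*Table 1.* Peak memory beyond the output size, in words.

| Layer | Output map | Depths | Optimum | Other orders |
|---|---|---|---|---|
| $3\times7$, valid | $20^2$ | $4\to7$ | 130 | greedy: 140; alternating: at least 154 |
| $3\times3$, same | $32^2$ | $16\to24$ | 80 | raster: 304 |
| $3\times3\times3$, same | $32^3$ | $16\to16$ | 16,928 | raster is optimal |
| $3\times3\times3$, same | $32^3$ | $16\to32$ | 256 | |

In the first row, $H=G(3,3)=123$. The greedy rule of Gural & Murmann (2019, Appendix C.1.1) always removes the row or column of least debt. It removes a row from a $3\times8$ rectangle, at price 133. Strict alternation, as in the generalized herringbone of Busoye et al. (2026), passes through a $6\times6$ square, and $G(6,6)=147$. Neither earlier generalization is therefore optimal in general. The last row uses Claim 6(b) with $K=4$, $t^*=13$ and $A_{13}=14f_{in}$.

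On the three layers of Gural and Murmann's MNIST network, (3) gives 533, 149 and 46 words beyond the input size. These match the values that Busoye et al. (2026) obtained by simulation.

### 5.2. Discussion

For same padding with a fixed cubic kernel of positive radius, equal depths are exceptional. On a large cube of side $n$, they force an overhead of order $n^{d-1}$ above the larger feature map. Any fixed pair of unequal depths needs an overhead independent of $n$.

Some cases remain open. We do not treat strided layers padded beyond (1). For $d\ge3$, we determine the optimum only under the hypotheses of Claims 5 and 6, and for disjoint unions of such layers. The constant 16 comes from the proof, and we do not know whether it is needed. All bounds concern a single layer in the model of Section 3.2.

## 6. Conclusion

We determined the least activation memory for 2D direct convolutions under the padding bound (1), including dilated and grouped layers. Within each undilated part, an optimal order keeps either the processed or the unprocessed region rectangular between rows and columns. In higher dimensions, the herringbone extends to valid layers with equal kernel-to-stride ratios. For same-padded layers of equal depths whose sides are at least 16 times the radius, no order uses less memory than the best raster scan.

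## A. Optimality of Down-Sets

*Proof of Lemma 3.1.* We first show that any $t\ge1$ windows on one axis cover at least $g(t)$ inputs. This is clear if they cover all inputs. Otherwise, an uncovered input splits them into $t_1$ windows on its left and $t_2$ on its right. The left group, if nonempty, covers at least $st_1+(k-s-p)$ inputs. The right group, if nonempty, covers at least $st_2+(k-s-q)$. Since $q\le p\le k-s$, the total is at least $st+o$.

Now compress a set $U$ along axis $i$: replace its intersection with each line in direction $i$ by the initial interval of the same size. Fix an input line in direction $i$. It is read by a fixed family of output lines. Let $t$ be the largest intersection of $U$ with one of them. At least $g_i(t)$ of its pixels are read before compression, and exactly $g_i(t)$ afterwards. So $|B(U)|$ does not increase.

Compression preserves sizes and inclusions, and it lowers the coordinate sum of any set it changes. Compressing the whole chain repeatedly therefore ends in a chain of down-sets.

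Finally, each input pixel has a coordinatewise least reader, and it lies in $B(D)$ exactly when that reader lies in the down-set $D$. Pixel $x$ is the least reader of $\prod_iw_i(x_i)$ inputs. □

## B. Optimality of the Cube Order

*Proof of Lemma 3.3.* We use induction on $d$, the case $d=1$ being trivial. Among the minimizers of a given size, choose $D$ with the least total key. Replacing all slices along an axis by initial segments gives a down-set, which by induction has no greater weight. So every slice of $D$ is already an initial segment.

Suppose $D$ is not an initial segment, and let $y$ be its last pixel. Let $i$ and $j$ be the axes $l$ with the largest and smallest exponent $dy_l+l$, respectively. Write $e_l$ for the unit vectors. The pixels preceding $y_ie_i$ form a corner box $Q$, with side $y_i$ along axis $i$. Every other pixel preceding $y$ shares a slice with $y$ and so lies in $D$. Hence $Q\setminus D$ is nonempty. This forces $y_j<y_i$, since otherwise all coordinates of $y$ are equal and $y$ dominates $Q$.

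Every $x\in Q\setminus D$ has $x_l>0$ for all $l\ne i$. Otherwise $x$ would share a slice with the later pixel $y_ie_i\in D$. If some coordinatewise minimal $x\in Q\setminus D$ also has $x_i>0$, replace $y$ by $x$. The result is a down-set with no greater weight and smaller total key, a contradiction.

So every minimal $x\in Q\setminus D$ has $x_i=0$, and $Q\setminus D$ is a union of full lines of $Q$ in direction $i$. Fix a minimal $x$. For $0\le z\le y_j$, remove $y-ze_j$ and add $x+ze_i$. The removed pixels are the last $y_j+1$ pixels of $D$ and lie outside $Q$, so the result is a down-set. They weigh at least $\rho+y_j$, and the added pixels weigh exactly $\rho+y_j$. The total key decreases, again a contradiction. □

## C. Location of the Peak

*Proof of Lemma 3.4.* (a) Let $L=\max_{1\le t\le r}E(D_t)$. Call a down-set *reachable* if it can be built from $\emptyset$ one pixel at a time, through down-sets whose excess is at most $L$ whenever they are nonempty. Choose a reachable $Y$ of least excess and, subject to that, of greatest size. Let $(C_u)$ build $Y$. We have $E(Y)\le E(D_r)<0$, so it suffices to show that $Y=X$.

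First, $Y$ has the least excess among its down-subsets. Indeed, if $Z\subseteq Y$ is a minimizer, then

$$E(C_u\cap Z)=E(C_u)+E(Z)-E(C_u\cup Z)\le E(C_u).$$

So $Z$ is reachable, and $E(Z)=E(Y)$.

If $Y\ne X$, then along some axis it has consecutive slices $S_z\supsetneq S_{z+1}$. Let $Y^-$ be the down-set obtained by replacing slice $z$ by $S_{z+1}$. Let $Y_u$ be $Y$ together with a copy of $C_u\setminus Y^-$ shifted from slice $z$ to slice $z+1$. Each $Y_u$ is a down-set. Since $c$ is nonincreasing,

$$E(Y_u)\le E(Y)+E(C_u)-E(C_u\cap Y^-)\le E(C_u).$$

The last $Y_u$ is therefore reachable, is larger than $Y$, and has excess at most $E(Y)$. This is a contradiction.

(b) If $E(X)\le0$, part (a) shows that $E(D_u)\ge E(X)$ for all $u$. Let $r$ be the first index with $E(D_r)<0$, or $r=V$ if there is none. By (a), any $t$ maximizing $E(D_t)$ over $1\le t\le r$ has the required properties.

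If $E(X)>0$, part (a) shows that $E(D_u)\ge0$ for all $u$. Let $r$ be the last index with $E(D_r)<E(X)$. Reflect the grid and negate $c$, which gives another nonincreasing weight. The complements $X\setminus D_u$ become down-sets with excess $E(D_u)-E(X)$. Applying (a) to them and taking complements again gives $H\le\max_{u>r}E(D_u)$. Any $t>r$ attaining this maximum has the required properties. □
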